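# Harmonic Turnover: Tight Error Bounds for Privacy Preserving Re-publication of Counts

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Principles such as $m$-invariance aim to release a changing table repeatedly, with accurate counts, against an adversary who knows when each tuple was present but knows no sensitive value. How accurate can such releases be? Lower bounds for differential privacy do not answer this question, because they concern a much stronger adversary.

This paper answers it for sensitive values drawn independently from a fixed distribution, and a fixed nontrivial bound on each tuple's expected disclosure risk. For $n$ releases of a table with at most $N$ tuples and unannounced deletions, the optimal root-mean-square error of the histogram of sensitive values is $\Theta(\min\{\sqrt N,\log n\})$. Differentially private schemes already achieve this order. When $\log n\gg\sqrt N$, every scheme can be replaced by one that randomizes each tuple independently, keeps its bounds on individual risk, and adds only $o(N)$ to the worst-case squared error. If the publisher knows all lifespans in advance, the optimum falls to $\Theta(\min\{\sqrt N,\sqrt{\log n}\})$. The main lower bound uses only independent heavy-tailed lifetimes and a passive adversary.

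**Keywords:** Privacy, Re-publication, $m$-invariance, Lower bounds.

## 1. INTRODUCTION

There are two ways to obtain statistics from personal records. In *centralized publication*, a trusted server holds the microdata and releases a sanitized version. In *distributed collection*, each person randomizes her own tuple. The reason to trust a server is accuracy: independent randomization of $N$ tuples produces errors of order $\sqrt N$, whereas a server can hide each person in a group whose counts are exact.

Consider a hospital that divides its patients into blocks by order of admission, and publishes the diseases occurring in each block. An adversary who knows nobody's disease learns little about any member of a large block. If patients leave in the order in which they came, at most two blocks are partly present at any time. The hospital can then publish forever, with an error that depends only on the block size.

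Other discharge orders break this method. Table 1 shows an attempted repair, which also publishes discharges in blocks. Every row contains three distinct diseases. Nevertheless, subtracting the last row from the first reveals that Ann has asthma.

| Event | Patients | Published diseases |
|---|---|---|
| admission | Ann, Ben, Cal | asthma, flu, gout |
| admission | Dee, Eve, Fay | flu, gout, ulcer |
| discharge | Ben, Cal, Dee | flu, gout, ulcer |

**Table 1: Disclosure caused by deletions**

### 1.1 Motivation

Xiao and Tao [24] posed the re-publication problem: keep every tuple's disclosure risk low under arbitrary insertions and deletions, while preserving as much information as possible. Their solution, $m$-invariance, keeps each tuple in groups with an unchanging set of sensitive values, and fills the gaps with counterfeit tuples. In their experiments, few counterfeits were needed and the query error did not grow with time. Can any method guarantee such behavior?

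Under differential privacy the answer is no, since the error of a running count must grow at least logarithmically with the number of releases [11, 16]. Those bounds, however, already hold without deletions, where the hospital above has constant error. They therefore leave open whether an adversary's ignorance can be exploited in fully dynamic tables. This question concerns every principle designed for such an adversary, so an answer must cover arbitrary release formats.

### 1.2 Contributions

We assume that sensitive values are independent draws from a known distribution, and measure utility by the root-mean-square error of counts. Our lower bounds require only that each tuple's risk be bounded *in expectation*, so they also apply to stricter guarantees. Table 2 summarizes the picture.

| Deletions | Optimal histogram error | Source |
|---|---|---|
| none, or in order of arrival | $O(1)$ | blocking, as above |
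| arbitrary, all lifespans known in advance | $\Theta(\min\{\sqrt N,\sqrt{\log n}\})$ | Theorem 6 |
| arbitrary, unannounced | $\Theta(\min\{\sqrt N,\log n\})$ | Theorem 4 |

**Table 2: $n$ releases of at most $N$ tuples, for a fixed distribution and a fixed nontrivial bound on expected risk**

First, unannounced deletions remove all but a constant factor of the benefit of a weak adversary. The last row of Table 2 is attained by known differentially private schemes. For tables of unbounded size, as the permitted risk approaches the prior risk, no scheme asymptotically improves on a Gaussian scheme by more than a factor $2\sqrt2$. For any fixed workload of $k$ predicates, the factor is at most $2\sqrt2(1+\ln k)$ (Theorem 5).

Second, in the long run deletions also remove the benefit of a trusted server. If $\ln n/\sqrt N\to\infty$, every scheme can be converted into an independent per-tuple randomizer whose worst-case squared histogram error is larger by only $o(N)$ (Theorem 3). The conversion preserves bounds on expected risk, bounds on worst-case risk, and differential privacy, with unchanged parameters. The statement fails when $\ln n=o(\sqrt N)$.

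Third, the disclosure is explicit. On a simple random update process, error $o(\log n)$ lets one fixed linear filter recover almost all long-lived tuples, without knowledge of the scheme (Theorem 1). On the same kind of process, counterfeited generalization with expected risk at most $1/m$ needs $\Omega(m\log n)$ counterfeits per release on average (Theorem 2).

In this process, a tuple reaches age $s$ with probability $1/s$. Every doubling of age then accounts for about the same share of the table, so accurate counts must be correlated with most age groups. The publisher cannot tell who will stay, and a tuple that does stay accumulates correlation from $\log n$ groups. The technical obstacle is that the publisher sees who has survived *so far*, and can aim its noise at those tuples. Lemma 1 limits what this can achieve.

Section 2 defines the model, and Section 3 develops the lower bounds. Section 4 gives the matching schemes. Section 5 discusses earlier work, and Section 6 concludes. All proofs are in the appendix.

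## 2. FUNDAMENTAL DEFINITIONS

Let $T(1),\dots,T(n)$ be the microdata at the $n$ publication times. The sensitive domain is $\{1,\dots,D\}$, with unit vectors $e_1,\dots,e_D$ and $D\ge2$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and $H_s=1+\frac12+\dots+\frac1s$.

**DEFINITION 1 (SCHEDULE).** *A schedule lists finitely many tuples $t$, each with an identity, quasi-identifier (QI) values, and a lifespan $[x_t,y_t]\subseteq[1,n]$. We have $t\in T(j)$ exactly when $x_t\le j\le y_t$. The schedule is $N$-bounded if $|T(j)|\le N$ for all $j$.*

The sensitive values $v_t$ are drawn from a prior $p$ with positive entries, independently of each other and of the schedule. They never change. The *histogram* at time $j$ is $h(j)=\sum_{t\in T(j)}e_{v_t}$.

**DEFINITION 2 (SCHEME / ERROR).** *A scheme is a randomized algorithm that knows $n$, $N$ and $p$. At time $j$ it reads $T(1),\dots,T(j)$, and outputs a release $R(j)$ of any form, which includes an estimate $\hat h(j)$. Its error is the supremum of $(\mathbb E\|\hat h(j)-h(j)\|^2)^{1/2}$ over all $j$ and all $N$-bounded schedules.*

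We allow $N=\infty$. A scheme is not told about future updates. For counterfeited generalization [24], take $\hat h(j)$ to be the histogram of the published table. The number of counterfeits is then $\|\hat h(j)-h(j)\|_1$.

**DEFINITION 3 (DISCLOSURE RISK).** *The adversary knows $p$, the scheme, the schedule and all releases. Let $q_t$ be the resulting posterior distribution of $v_t$. The risk of $t$ is $risk(t)=q_t(v_t)$. A scheme is $\rho$-safe if $\mathbb E\,risk(t)\le\rho$ for every tuple of every $N$-bounded schedule. The infimum of the errors of $\rho$-safe schemes is $opt(N,n)$.*

This is the Bayesian counterpart of the risk in [24], which instead treats all consistent reconstructions as equally likely. Let $\rho_0=\|p\|^2$ be the expected risk when nothing is published. Conditioning on the releases gives
$$\mathbb E\,risk(t)=\mathbb E\|q_t\|^2=\rho_0+\mathbb E\|q_t-p\|^2=1-\mathbb E\|e_{v_t}-q_t\|^2.\tag{1}$$
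The nontrivial range is $\rho_0<\rho<1$.

**EXAMPLE 1.** Suppose that only the exact histogram of $g$ tuples is published. By symmetry, each posterior is that histogram divided by $g$. The expected risk is $\rho_0+(1-\rho_0)/g$. Hence blocks of constant size make the hospital of Section 1 $\rho$-safe. ∎

**DEFINITION 4 (WORKLOAD).** *A workload assigns a vector $\phi(\omega)\in\mathbb R^k$ to each value $\omega$ of a finite QI domain, not all of them zero. Writing $\phi_t$ for the vector of $t$, its answer at time $j$ is the matrix $\sum_{t\in T(j)}\phi_te_{v_t}^{\top}$. Error is defined as above, with this matrix in place of $h(j)$.*

For example, $\phi(\omega)$ may indicate which of $k$ range predicates $\omega$ satisfies. The histogram is the case $k=1$, $\phi\equiv1$.

## 3. THEORY OF PRIVACY DISCLOSURE

Section 3.1 introduces the update process and its basic inequality. Section 3.2 derives an attack, and Section 3.3 a trade-off between risk and error. These three sections take $N=\infty$. Section 3.4 treats bounded tables.

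### 3.1 Harmonic Turnover

**DEFINITION 5 (HARMONIC TURNOVER).** *Under harmonic turnover of rate $\lambda$, exactly $\lambda$ tuples are inserted at each time, with age 1. A tuple of age $s$ is deleted before the next release with probability $1/(s+1)$, independently of everything else.*

A tuple reaches age $s$ with probability $1/s$, so $\mathbb E|T(j)|=\lambda H_j$. Identities and QI values are fixed in advance. We assume $n\ge3$ and $1\le\lambda\le n$, and put $L=\ln n$. Let $\mathbb P_t$ and $\mathbb E_t$ denote probability and expectation conditioned on $t\in T(n)$.

Define the filter weights
$$\kappa_{tj}=\frac1{j-x_t+1},\qquad\text{with }\kappa_{tj}=0\text{ when }j=x_t-1.$$
For $j\ge x_t$, the weight is the probability that $t\in T(j)$. The negative weights at earlier times turn the filter into a discrete Hilbert transform, whose norm is at most $\pi$.

We also need the nondecreasing continuous function
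$$B(\beta)=1+\Big(\inf_{\theta>0}\frac{\pi^2\beta(e^\theta-1)+120}{\theta}\Big)^{1/2},\qquad\beta>0.$$
Taking $\theta=\ln(1/\beta)$, $\theta=1$ and $\theta=\beta^{-1/2}$ shows, respectively, that
$$\lim_{\beta\to0}B(\beta)=1,\qquad B(\beta)\le1+\sqrt{17\beta+120},\qquad \limsup_{\beta\to\infty}\frac{B(\beta)^2}{\pi^2\beta}\le1.\tag{2}$$

**LEMMA 1.** *Consider harmonic turnover. Give each tuple a fixed vector $\phi_t\in\mathbb R^k$, where $k\le n$ and $\|\phi_t\|\le1$. Suppose that $\sum_{t:x_t=x}\phi_t\phi_t^\top\preceq wI$ for every $x$, where $w>0$.*

*Let $U_1,\dots,U_n$ be random $k\times d$ matrices with $\|U_j\|\le n^3$, such that $U_j$ is determined by the sensitive values, the scheme's coins, and the updates up to time $j$. Put $\xi_t=\sum_j\kappa_{tj}U_j^\top\phi_t$. Then*
$$\Big(\sum_t\mathbb E_t\|\xi_t\|^2\Big)^{1/2}\le B(w/L)\sqrt L\,\Big(\sum_j\mathbb E\|U_j\|^2\Big)^{1/2}+1.$$

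Each term on the left is conditioned on an event whose probability can be as small as $1/n$. The right side is unconditioned. The comparison is possible because $U_j$ cannot depend on future deletions.

### 3.2 The Filter Attack

The attack first projects each $\hat h(j)$ onto the nonnegative vectors with sum $|T(j)|$, which cannot increase its error. For a target $t$, it computes
$$\hat z_t=\frac1L\sum_{j=1}^n\kappa_{tj}\big(\hat h(j)-|T(j)|\,p\big),$$
and guesses the index of a largest coordinate of $p+\hat z_t$. Call $t$ a *veteran* if $x_t\le n/2$ and $t\in T(n)$.

**THEOREM 1.** *Let $\lambda\le\ln n$. Suppose that a scheme satisfies $\frac1n\sum_j\mathbb E\|\hat h(j)-h(j)\|^2\le\lambda^2$ under harmonic turnover of rate $\lambda$. The expected number of veterans is at least $\lambda/3$, and the expected number of veterans guessed wrongly is at most $1600\lambda^2/\ln n$.*

A scheme with error $o(\log n)$ meets the hypothesis for some $\lambda=o(\log n)$. The ratio of the two expectations then tends to zero. The attacker neither influences the updates nor knows the scheme.

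### 3.3 Risk versus Error

Let $\mathcal F_j$ be the public information at time $j$, namely the membership of $T(1),\dots,T(j)$ and the releases $R(1),\dots,R(j)$.

**LEMMA 2.** *Take $\phi_t$ and $w$ as in Lemma 1, with $\sum_{t:x_t=x}\|\phi_t\|^2=a\lambda$ for every $x$. Let $z_t=f(v_t)\in\mathbb R^d$, where $\mathbb Ez_t=0$ and $\|z_t\|\le2$. For any scheme, put*
$$S_j=\sum_{t\in T(j)}\phi_tz_t^\top,\qquad\sigma^2=\mathbb E\|z_t\|^2,\qquad\delta=\frac1{\lambda n}\sum_t\mathbb E_t\big\|\mathbb E[z_t\mid\mathcal F_n]\big\|^2.$$
*Then*
$$\frac1n\sum_j\mathbb E\big\|S_j-\mathbb E[S_j\mid\mathcal F_j]\big\|^2\ \ge\ \lambda\big[a\sigma^2(L-1)-\delta B(w/L)^2L\big]-4.$$

The left side is the least mean squared error of any estimates based on the releases so far. For histograms we take $z_t=e_{v_t}-p$, $a=1$ and $w=\lambda$. Then $\sigma^2=1-\rho_0$, and by (1) a $\rho$-safe scheme has $\delta\le\rho-\rho_0$.

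The first consequence concerns counterfeits.

**THEOREM 2.** *There is an absolute constant $c>0$ with the following property. Let $m\ge2$, and let $n$ be sufficiently large in terms of $m$. For every prior, every $(1/m)$-safe scheme with $N=\infty$ satisfies*
$$\frac1n\sum_j\mathbb E\|\hat h(j)-h(j)\|_1\ge c\,m\ln n$$
*under harmonic turnover of a rate $\lambda=\Theta(m\log n)$. In particular, if it publishes counterfeited generalizations, it uses at least $c\,m\ln n$ counterfeits per release on average.*

### 3.4 Reduction to Distributed Collection

When $\lambda\ll L$, the factor $B$ in Lemma 2 is close to 1. The bound then becomes the table size times the posterior variance of one tuple, which is the squared error of independent randomization. We now state this without fixing a privacy definition.

**DEFINITION 6 (DERIVED RANDOMIZER).** *Fix a scheme $\mathcal A$. For a tuple $t$ of an $N$-bounded schedule, its view channel maps $v$ to the releases produced when $v_t=v$ and all other values are drawn from $p$. A randomizer $Q$ is derived from $\mathcal A$ if it chooses a view channel and a randomized post-processing independently of its input, and outputs this choice with the post-processed view.*

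*The local scheme of $Q$ publishes an independent sample of $Q(v_t)$ when $t$ is inserted. It estimates $h(j)$ by the sum of the posteriors of the tuples in $T(j)$.*

A derived randomizer inherits every guarantee on view channels that is preserved by post-processing and by public mixing. Examples are $\rho$-safety, the requirement that no posterior probability ever exceed $1/m$, and pure or approximate differential privacy for one sensitive value.

**THEOREM 3.** *Let $N\to\infty$ and $\ln n/\sqrt N\to\infty$. Every scheme $\mathcal A$ has a derived randomizer $Q$ such that the following holds for every matrix $\Psi$ with $D$ columns and operator norm at most 1. In estimating $\Psi h(j)$, the worst-case squared error of the local scheme of $Q$ exceeds that of $\mathcal A$ by at most $o(N)$. The $o(N)$ term depends only on $N$ and $n$.*

## 4. OPTIMAL RE-PUBLICATION

Section 4.1 matches the lower bounds for histograms, and Section 4.2 treats workloads. Section 4.3 shows what is gained by foreseeing deletions. Section 4.4 discusses the scope of the results.

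### 4.1 Two Schemes

Both schemes are known. We only need their performance under Definition 3.

**Randomized response** [1, 23]. Keep each value with probability $b=\sqrt{(\rho-\rho_0)/(1-\rho_0)}$, and otherwise replace it by a fresh draw from $p$. Use the local scheme of this randomizer.

**The Gaussian scheme** [13, 16]. Let $c_s=4^{-s}\binom{2s}s$ and $\chi=\sum_{s=0}^{n-1}c_s^2$. Since $c_s^2\le1/(\pi s)$ for $s\ge1$, we have $\chi\le1+H_n/\pi$. Choose a positive definite matrix $V$ and a number $\gamma$ with $\phi(\omega)^\top V^{-1}\phi(\omega)\le\gamma$ for all $\omega$. For histograms, $V=\gamma=1$.

Draw independent centered Gaussian $k\times D$ matrices $G_r$ with covariance $V\otimes\Sigma$, where $\Sigma=\mathrm{diag}(p)-pp^\top$. At time $j$, publish the true answer plus
$$\tau\sum_{r\le j}c_{j-r}G_r,\qquad\tau^2=2\chi\gamma/\varepsilon^2,\quad0<\varepsilon\le1.$$

**LEMMA 3.** *Randomized response is $\rho$-safe and has squared error $(1-\rho)N$. The Gaussian scheme has squared error at most $2\chi^2\gamma\,\mathrm{tr}(V)(1-\rho_0)/\varepsilon^2$. Its expected risk is at most $\rho_0+(1-\rho_0)\varepsilon^2+O(\varepsilon^3)$, with a constant depending only on $p$.*

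Both schemes are differentially private with respect to changing one sensitive value (the second in the approximate sense), with parameters independent of $N$ and $n$.

**THEOREM 4.** *Fix $p$ and $\rho\in(\rho_0,1)$. For all sufficiently large $N$ and $n$,*
$$opt(N,n)=\Theta(\min\{\sqrt N,\log n\}),$$
*with constants depending on $p$ and $\rho$. Moreover, if $N\to\infty$ and $\ln n/\sqrt N\to\infty$, then $opt(N,n)^2=(1-o(1))(1-\rho)N$.*

The threshold in Theorem 3 is therefore of the right order. If $\ln n=o(\sqrt N)$, the Gaussian scheme has squared error $o(N)$. By (1), every $\rho$-safe local scheme has squared error at least $(1-\rho)N$.

### 4.2 General Workloads

For a distribution $\nu$ on QI values, let $\Gamma_\nu=\mathbb E_{\omega\sim\nu}\,\phi(\omega)\phi(\omega)^\top$. Put $\gamma=\max_\nu\mathrm{tr}(\Gamma_\nu^{1/2})$ and $c_\rho=(1-\rho_0)/\sqrt{\rho-\rho_0}$.

**THEOREM 5.** *Fix $p$, a workload and $\eta>0$, and let $N=\infty$. If $\rho>\rho_0$ is sufficiently close to $\rho_0$, then for all sufficiently large $n$:*

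1. *every $\rho$-safe scheme has error at least $(1-\eta)\dfrac{c_\rho\gamma\ln n}{2\pi H_k}$;*
2. *some Gaussian scheme is $\rho$-safe with error at most $(1+\eta)\dfrac{\sqrt2\,c_\rho\gamma\ln n}{\pi}$.*

For histograms, $\gamma=H_k=1$, and the ratio of the bounds tends to $2\sqrt2$ as $\eta\to0$.

### 4.3 Foreseen Deletions

Lemma 1 uses the publisher's ignorance of future deletions. The next result shows that this assumption changes the answer.

**THEOREM 6.** *Fix $p$ and $\rho\in(\rho_0,1)$. If schemes are given the entire schedule in advance, the optimal histogram error of a $\rho$-safe scheme is $\Theta(\min\{\sqrt N,\sqrt{\log n}\})$ for all sufficiently large $N$ and $n$.*

The upper bound rests on a peeling argument. In any set of tuples, at least half can hide one another behind noise of constant variance. We serve those tuples and repeat on the rest. This takes $O(\log n)$ rounds, whose errors are independent.

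### 4.4 Discussion

The results are asymptotic, and some constants are large. They do not conflict with the experiments of [24], which involve at most 81 releases and thousands of updates per release. They show that constant error cannot be guaranteed in general.

Our lower bounds also hold when the risk must be bounded for every outcome. The matching $O(\log n)$ upper bound is proved only for expected risk. The Gaussian scheme does not output counterfeited generalizations, and we do not claim that Theorem 2 is tight for that format.

## 5. RELATED WORK

Earlier research falls into three groups. The first develops principles for re-publication. Byun et al. [7] treat insertions, and Xiao and Tao [24] add deletions, public lifespans and counterfeits. Bu et al. [5] allow sensitive values to change, and He et al. [15] study equivalence attacks on $m$-invariant tables. These works analyze particular formats and attacks. Privacy that relies on the adversary's uncertainty is formalized in [3, 4], and Rastogi et al. [21] study its limits for static tables. We know of no earlier tight error bound for fully dynamic tables under such a guarantee.

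The second group studies differential privacy under continual observation [8, 11], including fully dynamic data [20]. For approximate differential privacy with fixed parameters, Henzinger et al. [16] show that running counts have optimal root-mean-square error $\Theta(\log n)$. Bairaktari et al. [2] and Harrison and Leeman [14] recently obtained tight bounds for maximum error and for pure privacy, where the error is larger. These lower bounds need neither deletions nor an online publisher, so by Table 2 they cannot extend to $\rho$-safety. Theorem 4 obtains the order of [16] from this much weaker requirement. The variance decomposition along a tree in our proof of Theorem 6 is also used in [14].

The third group concerns attacks. Reconstruction attacks [10] need no side information, but their strength is governed by discrepancy [19], and interval systems have hereditary discrepancy at most 1. Cohen et al. [9] reconstruct undeleted records in machine unlearning, using an attacker who controls some records and requests their deletion. Our attacker is passive.

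Two ideas in our proofs are borrowed. Summing the correlations between an accurate answer and individual records, as in Lemma 2, is the fingerprinting method [6, 12]. The Hilbert kernel is the classical witness for the logarithmic norm of triangular truncation [17]. The new steps are to match that kernel to a survival law, and to control it after conditioning on survival.

## 6. CONCLUSIONS

For independent sensitive values and bounded expected risk, we have determined the optimal error of re-publishing a histogram, up to constant factors. With unannounced deletions, it has the same order as the error of differentially private schemes. Over sufficiently long histories of a bounded table, randomized response is optimal even in the leading constant.

Three questions remain. The first is whether error $O(\log n)$ is possible when risk must be bounded for every outcome. The second is the exact order of the number of counterfeits. The third is whether the factor $H_k$ in Theorem 5 is necessary.

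## APPENDIX

We use two published results.

*Hilbert's inequality* [18]. Every finite submatrix of the matrix with entries $1/(i-j)$ for integers $i\ne j$, and zero diagonal, has operator norm at most $\pi$.

*The matrix Chernoff bound* [22, Theorem 1.1, before optimizing $\theta$]. Let $X_t$ be independent positive semidefinite matrices of dimension $d_0$, with $\|X_t\|_{op}\le R$ and $\|\sum_t\mathbb EX_t\|_{op}\le\mu$. For all $\theta,\Lambda>0$,
$$\mathbb P\Big(\big\|\sum_tX_t\big\|_{op}\ge\Lambda\Big)\le d_0\exp\big(((e^\theta-1)\mu-\theta\Lambda)/R\big).$$

**Proof of Lemma 1.** For $0\le r\le n$, let $\mathcal G_r$ be generated by all sensitive values, all coins of the scheme, and the updates up to time $r$. We write $\Delta$ for the increment from $r-1$ to $r$.

*Change of measure.* Put $W_t(r)=1$ for $r<x_t$, and $W_t(r)=(r-x_t+1)\mathbf 1[t\in T(r)]$ otherwise. If $t$ is present with age $s$ at time $r-1$, then $W_t(r)$ equals $s+1$ with probability $s/(s+1)$, and 0 otherwise. Its conditional mean and variance are both $s$. Hence $W_t$ is a martingale of mean 1, and
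$$\mathbb E[(\Delta W_t(r))^2\mid\mathcal G_{r-1}]=W_t(r-1)\,\mathbf 1[r>x_t].\tag{3}$$
Given $\mathcal G_{r-1}$, the increments of different tuples are independent. Since $W_t(n)$ is the density of $\mathbb P_t$,
$$\mathbb E_tZ=\mathbb E[W_t(r)Z]\quad\text{for bounded }\mathcal G_r\text{-measurable }Z.\tag{4}$$

*Duality.* Let $X^2=\sum_t\mathbb E_t\|\xi_t\|^2$ and $u^2=\sum_j\mathbb E\|U_j\|^2\le n^7$. We have $\|\xi_t\|\le n^4$. Choose versions of $\xi_t(r)=\mathbb E_t[\xi_t\mid\mathcal G_r]$ with the same bound, and set $\xi_t(-1)=0$. For $r\ge0$,
$$M_t(r):=W_t(r)\xi_t(r)=\mathbb E[W_t(n)\xi_t\mid\mathcal G_r]$$
is a martingale under $\mathbb P$. Put $\Phi_j=\sum_t\kappa_{tj}\phi_tM_t(j)^\top$. Since $U_j$ is $\mathcal G_j$-measurable, (4) gives
$$X^2=\sum_{t,j}\kappa_{tj}\mathbb E_t[\phi_t^\top U_j\xi_t]=\sum_j\mathbb E\langle U_j,\Phi_j\rangle\le u\Big(\sum_j\mathbb E\|\Phi_j\|^2\Big)^{1/2}.\tag{5}$$
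With $M_t(-1)=0$, we have $\Delta M_t(r)=W_t(r)\Delta\xi_t(r)+\Delta W_t(r)\,\xi_t(r-1)$. Orthogonality of martingale increments and the triangle inequality yield
$$\Big(\sum_j\mathbb E\|\Phi_j\|^2\Big)^{1/2}\le\sqrt{A_1}+\sqrt{A_2},$$
where, with sums over $0\le r\le j$ and $1\le j\le n$,
$$A_1=\sum_{r,j}\mathbb E\Big\|\sum_t\kappa_{tj}W_t(r)\phi_t\Delta\xi_t(r)^\top\Big\|^2,\qquad A_2=\sum_{r,j}\mathbb E\Big\|\sum_t\kappa_{tj}\Delta W_t(r)\phi_t\xi_t(r-1)^\top\Big\|^2.$$

*Bounding $A_2$.* Cross terms vanish after conditioning on $\mathcal G_{r-1}$. By (3) and (4),
$$A_2\le\sum_{t,j}\kappa_{tj}^2\sum_{x_t<r\le j}\mathbb E_t\|\xi_t(r-1)\|^2\le X^2\sum_{s=2}^n\frac{s-1}{s^2}\le LX^2.$$

*Bounding $A_1$.* Let $g_{tr}$ be the concatenation of the vectors $\sqrt{W_t(r)}\,\kappa_{tj}\phi_t$ over $\max(r,1)\le j\le n$. Put $\Lambda_r=\|\sum_tg_{tr}g_{tr}^\top\|_{op}$. Then
$$A_1\le\sum_r\mathbb E\Big[\Lambda_r\sum_tW_t(r)\|\Delta\xi_t(r)\|^2\Big].\tag{6}$$
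For fixed $r$, the vectors $g_{tr}$ are independent and have dimension at most $n^2$. If $r<x_t$, then $\|g_{tr}\|^2\le\pi^2/3<4$. Otherwise, with $s=r-x_t+1$, we have $\|g_{tr}\|^2\le s\sum_{i\ge s}i^{-2}\le2$.

Since $\mathbb EW_t(r)=1$, grouping tuples by insertion time gives
$$\sum_t\mathbb Eg_{tr}g_{tr}^\top\preceq w\,(K^\top K)\otimes I\preceq\pi^2wI.$$
Here $K$ is the submatrix of filter weights with one row per insertion time, and the last step is Hilbert's inequality.

Fix $\theta>0$, and let $\Lambda=(\pi^2w(e^\theta-1)+120L)/\theta$. The matrix Chernoff bound with $R=4$ gives $\mathbb P(\Lambda_r\ge\Lambda)\le n^{-28}$. We always have $\Lambda_r\le4n^2$, $\sum_tW_t(r)\le n^3$ and $\|\Delta\xi_t(r)\|^2\le4n^8$. Thus the events $\Lambda_r\ge\Lambda$ contribute at most $32n^{-14}$ to (6). By (4) and orthogonality under $\mathbb P_t$,
$$\sum_r\mathbb E\big[W_t(r)\|\Delta\xi_t(r)\|^2\big]=\mathbb E_t\|\xi_t\|^2.$$
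Consequently $A_1\le\Lambda X^2+32n^{-14}$.

Substituting in (5) and using $32n^{-14}u^2\le1$, we obtain $X^2\le u(\sqrt\Lambda+\sqrt L)X+1$. Hence $X\le u(\sqrt\Lambda+\sqrt L)+1$. Take the infimum over $\theta$. ∎

**Proof of Theorem 1.** Put $z_t=e_{v_t}-p$, $S_j=h(j)-|T(j)|p$, and $U_j=\hat h(j)-h(j)$. After the projection, $\|U_j\|\le\sqrt2\lambda n\le n^3$. Under $\mathbb P_t$,
$$L(\hat z_t-z_t)=(H_{n-x_t+1}-L)z_t+C_t+\sum_j\kappa_{tj}U_j,$$
where $C_t$ is the contribution of all other tuples to $\sum_j\kappa_{tj}S_j$. We bound the root mean square of each term, with $t$ uniform and the outcome drawn from $\mathbb P_t$.

For the first term, $(H_s-L)^2\le1+\ln^2(n/s)$, whose average over $s\le n$ is at most 3. Since $\mathbb E\|z_t\|^2\le1$, this term contributes at most $\sqrt3$.

The second term is centered, and independent of the lifetime and value of $t$. Hence $\mathbb E_t\|C_t\|^2=\mathbb E\|C_t\|^2\le\mathbb E\|\sum_j\kappa_{tj}S_j\|^2$. By Hilbert's inequality, the average of this quantity over $t$ is at most
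$$\frac{\pi^2}n\sum_j\mathbb E\|S_j\|^2\le\pi^2\lambda H_n\le2\pi^2\lambda L.$$

By Lemma 1 with $\phi_t=1$ and $w=\lambda\le L$, the third term contributes at most $B(1)\sqrt{\lambda L}+1$, where $B(1)\le1+\sqrt{137}$.

The three bounds sum to at most $20\sqrt{\lambda L}$. A wrong guess forces $\|\hat z_t-z_t\|^2\ge1/2$. Therefore
$$\sum_t\mathbb P_t(\text{wrong guess for }t)\le800\lambda^2n/L.$$
Each of the $\lambda\lfloor n/2\rfloor$ tuples with $x_t\le n/2$ belongs to $T(n)$ with probability between $1/n$ and $2/n$. Both claims follow. ∎

**Proof of Lemma 2.** Let $Y_j=\mathbb E[S_j\mid\mathcal F_j]$ and $y^2=\sum_j\mathbb E\|Y_j\|^2$. Since $\|Y_j\|\le2\lambda n\le n^3$, Lemma 1 applies with $U_j=Y_j$. Let $\xi_t$ be the resulting filter outputs.

For $j\ge x_t$, equation (4) gives
$$\mathbb E\big[\mathbf 1[t\in T(j)]\,\phi_t^\top Y_jz_t\big]=\kappa_{tj}\,\mathbb E_t[\phi_t^\top Y_jz_t].$$
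For $j<x_t$, both sides vanish. On the right, this holds because $\mathbb P_t$ and $\mathbb P$ agree on $\mathcal G_j$, and $z_t$ is centered and independent of $\mathcal F_j$. Summing over $t$ and $j$,
$$y^2=\sum_j\mathbb E\langle S_j,Y_j\rangle=\sum_t\mathbb E_t\langle z_t,\xi_t\rangle.$$
Both $\xi_t$ and the event $t\in T(n)$ are $\mathcal F_n$-measurable, so we may replace $z_t$ by $\mathbb E[z_t\mid\mathcal F_n]$. Write $B=B(w/L)$. Cauchy–Schwarz and Lemma 1 give
$$y^2\le\sqrt{\lambda n\delta}\,\big(B\sqrt L\,y+1\big)\le\tfrac12y^2+\tfrac12\lambda n\delta B^2L+\sqrt{\lambda n\delta}.$$
As $\lambda\le n$ and $\delta\le4$, it follows that $y^2/n\le\lambda\delta B^2L+4$.

Finally, $\mathbb E\|S_j-Y_j\|^2=a\lambda\sigma^2H_j-\mathbb E\|Y_j\|^2$, and $\frac1n\sum_jH_j\ge L-1$. ∎

**Proof of Theorem 2.** Safety implies $\rho_0\le1/m$. In Lemma 2 for histograms, we therefore have $\sigma^2\ge1/2$ and $\delta\le1/m-\rho_0\le\sigma^2/m$.

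There is an absolute $c_0>0$ with $B(c_0m)^2\le3m/4$ for all $m\ge2$. Indeed, (2) gives $B(c_0m)^2\le242+34c_0m$, which suffices when $m\ge484$ and $c_0\le1/136$. For smaller $m$, decrease $c_0$ until $B(484c_0)^2\le3/2$.

Take $\lambda=\lfloor c_0mL\rfloor$. Let $Z=S_j-\mathbb E[S_j\mid\mathcal F_j]$ for a uniformly random $j$. For large $n$, Lemma 2 gives
$$\mathbb E\|Z\|^2\ge\sigma^2\lambda(L/4-1)-4\ge\lambda L/10.$$
Coordinate $v$ of $S_j$ is a sum of independent centered variables bounded by 1, with total variance at most $b_v=\lambda H_np_v$. Its fourth moment is at most $3b_v^2+b_v$. By Jensen's inequality, once $\lambda H_n\ge m$,
$$\mathbb E\|Z\|_4^4\le16\sum_v(3b_v^2+b_v)\le64(\lambda H_n)^2/m.$$
Hölder's inequality now yields
$$\mathbb E\|Z\|_1\ge\frac{(\mathbb E\|Z\|^2)^{3/2}}{(\mathbb E\|Z\|_4^4)^{1/2}}=\Omega(\sqrt{m\lambda L})=\Omega(mL),$$
with absolute constants. Since $Z$ equals $h(j)-\hat h(j)$ minus its conditional mean, $\mathbb E\|Z\|_1\le2\,\mathbb E\|h(j)-\hat h(j)\|_1$. ∎

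**Proof of Theorem 3.** We first explain how to apply Lemma 2 to a scheme $\mathcal A$ for $N$-bounded schedules. Let $3\le n'\le n$ and $L'=\ln n'$, and suppose that
$$1\le\lambda\le n',\qquad L'\le N^{2/3},\qquad\lambda(L'+1)\le N-N^{6/7}.\tag{7}$$
Define a scheme $\mathcal A'$ for $n'$ releases. It runs $\mathcal A$ until a table first exceeds size $N$. From that time on, it publishes only $\hat h(j)=|T(j)|p$.

On every schedule, the informative releases of $\mathcal A'$ are an initial segment of the releases of $\mathcal A$ on an $N$-bounded schedule. That schedule is obtained by emptying all later tables. Hence every view channel of $\mathcal A'$ is a post-processing of a view channel of $\mathcal A$. This includes tuples inserted too late to affect the releases.

Under harmonic turnover of rate $\lambda$, Bernstein's inequality bounds the probability of any overflow by $n'\exp(-N^{5/7}/2)$. This is smaller than every inverse power of $N$ as $N\to\infty$. Also $\mathbb E|T(j)|^2\le2N^2$. By Cauchy–Schwarz, overflow adds only $o(1)$ to the mean squared error. So the lower bound of Lemma 2 for $\mathcal A'$, less $o(1)$, applies to the worst-case squared error of $\mathcal A$.

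Now choose
$$n'=\min\{n,\lfloor\exp(N^{2/3})\rfloor\},\qquad\lambda=\lfloor(N-N^{6/7})/(L'+1)\rfloor.$$
For large $N$, (7) holds. Moreover, $\lambda L'=(1-o(1))N$ and $\lambda/L'\to0$.

On input $v$, let $Q$ choose one of the $\lambda n'$ tuples $t$ uniformly, and a schedule from $\mathbb P_t$. It sets $v_t=v$, draws the other values from $p$, and outputs $t$, the schedule and the releases of $\mathcal A'$. This randomizer is derived from $\mathcal A$ and does not depend on $\Psi$.

Apply Lemma 2 with $\phi_t=1$ and $f(v)=\Psi(e_v-p)$. Its parameter $\delta$ is exactly $\mathbb E\|\mathbb E[f(v)\mid Q(v)]\|^2$ for $v\sim p$. The local scheme sums at most $N$ independent centered errors, so its squared error is at most $N(\sigma^2-\delta)$. By (2), the squared error of $\mathcal A$ is at least
$$\lambda\big[\sigma^2(L'-1)-\delta B(\lambda/L')^2L'\big]-4-o(1)\ \ge\ N(\sigma^2-\delta)-o(N).$$
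The remainder is uniform because $\sigma^2,\delta\le4$. ∎

**Proof of Lemma 3.** Under randomized response, the posterior given the report $v$ is $be_v+(1-b)p$, and the report has distribution $p$. Thus $\mathbb E\|q_t-p\|^2=b^2(1-\rho_0)=\rho-\rho_0$. Both claims follow from (1) and independence.

For the Gaussian scheme, the squared error is at most $\tau^2\chi\,\mathrm{tr}(V)\,\mathrm{tr}(\Sigma)$, and $\mathrm{tr}(\Sigma)=1-\rho_0$.

To bound the risk of $t$, reveal all other values. By Jensen's inequality, this can only increase $\mathbb E\|q_t\|^2$. Let $C$ be the lower triangular matrix $(c_{j-r})$. Since $\sum_sc_sx^s=(1-x)^{-1/2}$, the matrix $C^2$ is lower triangular with all entries on and below the diagonal equal to 1. Therefore $C^{-1}$ maps the indicator of $[x_t,y_t]$ to a vector $u$ that is either a column of $C$ or the difference of two columns. The columns are nonnegative, so $\|u\|^2\le2\chi$.

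After subtracting the known terms and applying $C^{-1}$, the adversary sees $u_r\phi_t(e_{v_t}-p)^\top+\tau G_r$ for each $r$. A sufficient statistic has the form
$$Z=\sqrt s\,(e_{v_t}-p)+\mathcal N(0,\Sigma),\qquad s=\|u\|^2\,\phi_t^\top V^{-1}\phi_t/\tau^2\le\varepsilon^2.$$
All vectors $e_v-p$ lie in the range of $\Sigma$. With $\Sigma^+$ the pseudoinverse, the posterior is proportional to $p_v\exp(b_v)$, where
$$b_v=\sqrt s\,(e_v-p)^\top\Sigma^+Z-\tfrac s2(e_v-p)^\top\Sigma^+(e_v-p).$$
As a function of $(b_v)$, the posterior has bounded second derivatives. Its linear term at zero is $\sum_vp_vb_v(e_v-p)=\sqrt s\,Z+O(s)$. Hence
$$q_t-p=\sqrt s\,Z+O\big(s(1+\|Z\|^2)\big),$$
and $\mathbb E\|q_t-p\|^2=s(1-\rho_0)+O(s^{3/2})$. Apply (1). ∎

**Proof of Theorem 4.** The upper bounds follow from Lemma 3, with $\varepsilon$ a sufficiently small constant.

For the lower bound, (2) provides $\beta\in(0,1/4]$ with $(\rho-\rho_0)B(\beta)^2<1-\rho_0$. Take $n'=\min\{n,\lfloor e^{\sqrt N}\rfloor\}$, $L'=\ln n'$ and $\lambda=\lfloor\beta L'\rfloor$. Condition (7) holds for large $N$ and $n$. By Lemma 2 and the truncation in the proof of Theorem 3, every $\rho$-safe scheme has squared error at least
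$$\lambda\big[(1-\rho_0)(L'-1)-(\rho-\rho_0)B(\beta)^2L'\big]-5=\Omega(L'^2).$$
When $N=\infty$, take $n'=n$ without truncation.

For the last claim, apply Theorem 3 with $\Psi=I$. The derived local scheme is $\rho$-safe, so by (1) its squared error is at least $(1-\rho)N$. ∎

**Proof of Theorem 5.** By scaling, assume $\|\phi(\omega)\|\le1$. Put $\sigma^2=1-\rho_0$ and $\delta_0=\rho-\rho_0$.

*Lower bound.* Let $\nu$ attain $\gamma$, and let $s_1\ge\dots\ge s_k$ be the eigenvalues of $\Gamma_\nu^{1/2}$. They sum to $\gamma$, so some $i$ satisfies $is_i\ge\gamma/H_k$. Project onto the first $i$ eigendirections, and shrink direction $l$ by the factor $s_i/s_l$. This defines a contraction $\Pi$ with $\Pi\Gamma_\nu\Pi^\top=s_i^2I_i$. Applying $\Pi$ to the answers cannot increase the error.

Take $\lambda=\lfloor\beta L\rfloor$, where $\beta=i\sigma^2/(2\pi^2\delta_0)$. Give every batch of insertions the same list of QI values, with empirical distribution tending to $\nu$ as $n\to\infty$. Apply Lemma 2 to the vectors $\Pi\phi_t$, with $z_t=e_{v_t}-p$. We have $a\to is_i^2$, and may take $w/L\to\beta s_i^2$. Hence the squared error is at least
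$$\Big(\beta\big[is_i^2\sigma^2-\delta_0B(\beta s_i^2)^2\big]-o(1)\Big)L^2.$$
As $\delta_0\to0$ we have $\beta\to\infty$. By (2), the main coefficient is then at least $(1-o(1))\,i^2s_i^2\sigma^4/(4\pi^2\delta_0)$. This proves part 1.

*Upper bound.* For $\zeta>0$, let $\nu$ maximize $\mathrm{tr}((\Gamma_\nu+\zeta I)^{1/2})$, and put $V=(\Gamma_\nu+\zeta I)^{1/2}$. The derivative toward the point mass at any $\omega$ is nonpositive, so
$$\phi(\omega)^\top V^{-1}\phi(\omega)\le\mathrm{tr}(V^{-1}\Gamma_\nu)\le\mathrm{tr}(\Gamma_\nu^{1/2})\le\gamma.$$
Also $\mathrm{tr}(V)\le\gamma+k\sqrt\zeta$. By Lemma 3, the scheme is $\rho$-safe for some $\varepsilon^2=(1-o(1))\delta_0/\sigma^2$ as $\delta_0\to0$. Take $\zeta$ small, and use $\chi\le1+H_n/\pi$. ∎

**Proof of Theorem 6.** Put $z_t=e_{v_t}-p$ and $\delta_0=\rho-\rho_0$.

*Upper bound.* Randomized response gives $O(\sqrt N)$. To obtain $O(\sqrt{\log n})$, let $g=\lceil5D/\delta_0\rceil$. Whenever at least $g$ tuples have the same lifespan, publish their exact histogram on insertion. This is safe by Example 1. Fewer than $gn^2$ tuples remain.

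Let $A$ be a set of $M\ge1$ remaining tuples. Sort their $2M$ events by time, with insertions at $x_t$ and deletions at $y_t+1$. For $A'\subseteq A$ and $1\le b\le\lfloor2M/g\rfloor$, sum $z_t$ over those $t\in A'$ whose insertion, but not deletion, is among the first $bg$ events. Add independent $\mathcal N(0,gI_D)$ noise, and call the result $O_b(A')$.

Let $I(A')$ be the mutual information, in nats, between the values of $A'$ and the sequence $O(A')$. With $O_0=0$, each difference $O_b(A)-O_{b-1}(A)$ has second moment at most $g+2gD\le3gD$. Taking differences preserves differential entropy. By subadditivity and the maximum-entropy property of Gaussians, subtracting the entropy of the noise gives
$$I(A)\le\frac{2M}g\cdot\frac D2\ln3\le\frac{M\delta_0}4.$$
For $t\in A'$, independence and the chain rule give
$$I(A')=I(v_t;O(A'))+I(A'\setminus\{t\}).$$
Start with $A'=A$, and repeatedly remove a tuple with $I(v_t;O(A'))>\delta_0/2$. Each removal lowers $I(A')$ by more than $\delta_0/2$, so at most $M/2$ tuples are removed. For the final set $A'$, publish $O_b(A')$ at the time of event $bg$, if that time is at most $n$. Repeat on the removed tuples, with fresh noise. There are at most $1+\log_2(gn^2)$ rounds.

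The partition depends only on the schedule and on $p$ and $\rho$, so different rounds are independent. Each of these tuples has mutual information at most $\delta_0/2$ with the entire output. Pinsker's inequality gives $\mathbb E\|q_t-p\|^2\le\delta_0$, so the scheme is $\rho$-safe.

At time $j$, estimate the centered histogram of each round by its latest $O_b$, or by zero if there is none. The error consists of one noise vector and the contributions of fewer than $g$ events. It is centered, with second moment at most $g(D+1)$. Summing over the independent rounds gives squared error $O(\log n)$.

*Lower bound.* Let $K=1+\lceil16/(1-\rho)\rceil$ and $\ell=\min\{N,\lfloor\log_Kn\rfloor\}$. Split $[1,K^\ell]$ recursively into $K$ equal blocks. For every block $J$ of depth $1,\dots,\ell$, create one tuple with lifespan $J$ and centered value $z_J$. The schedule is $N$-bounded.

Let $J'$ be the parent of $J$, and estimate $z_J$ by $\mathrm{avg}_J\,\hat h-\mathrm{avg}_{J'}\,\hat h$. First consider the same difference with $h$ in place of $\hat h$. Let $Z_J$ be the average over $J$ of the centered contributions of tuples whose lifespans lie inside $J$. Then
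$$\mathbb E\|Z_J-z_J\|^2\le\sum_{i\ge1}K^{-i}=\frac1{K-1},\qquad\mathbb E\|Z_J\|^2\le\frac K{K-1}.$$
The difference $\mathrm{avg}_J\,h-\mathrm{avg}_{J'}\,h$ equals $Z_J$ minus the mean of the $K$ independent variables $Z$ belonging to the children of $J'$. Its root-mean-square distance from $z_J$ is therefore at most $2/\sqrt{K-1}\le\frac12\sqrt{1-\rho}$.

Now let the scheme have error $\alpha$. For a uniformly random time in $[1,K^\ell]$, the averages of $\hat h-h$ over the nested blocks containing it form a martingale. Its $\ell$ increments have total second moment at most $\alpha^2$. Thus some block $J$ satisfies
$$\mathbb E\|\mathrm{avg}_J(\hat h-h)-\mathrm{avg}_{J'}(\hat h-h)\|^2\le\alpha^2/\ell.$$
By (1), every estimate of $z_J$ from a $\rho$-safe scheme has mean squared error at least $1-\rho$. Hence $\sqrt{1-\rho}\le\frac12\sqrt{1-\rho}+\alpha/\sqrt\ell$, which gives $\alpha\ge\frac12\sqrt{(1-\rho)\ell}$. ∎
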